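# On the complex Farkas lemma for non-polyhedral cones

Claude

*Autonomous unpublished manuscript*

The question considered here is the following: For which closed convex cones $S$ in $C^p$ does exactly one of the systems

$$Az=b,\quad z\in S;\qquad\qquad -A^Hv\in S^*,\quad \operatorname{Re} b^Hv>0$$

have a solution, whatever the complex matrix $A$ and vector $b$? These are also the cones on which the complex linear complementarity problem is solvable for every hermitian positive semi-definite $M$ and every $q$ in the range of $M$.

In real space only polyhedral cones qualify. We show that in $C^p$, $p\ge 2$, there are others. A semialgebraic cone qualifies if, and only if, its complex-linear images in $C^2$ are closed. It is equivalent that $S+Cz$ be polyhedral for each complex line $Cz$, $z\in S$, not contained in $S$. We also describe, by pairs of polyhedral cones, all pointed semialgebraic cones with interior that qualify together with their polars.

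For cones that are not semialgebraic, the polyhedrality criterion can fail when $p\ge3$, and the test by images in $C^2$ can fail when $p\ge 4$.

## Introduction

Mond [12] extended McCallum's existence theory [10] for the complex linear complementarity problem from sectors to polyhedral cones. His proof of feasibility uses an alternative theorem whose equality case is the complex Farkas lemma of Levinson [7] and Ben-Israel [2]. Here we ask whether that lemma needs a polyhedral cone.

For real matrices it does. Mirkil [11] proved that a closed convex cone is polyhedral if all its planar images are closed; see also Klee [6]. Polyhedral cones are likewise characterized by closedness of their cones of feasible directions [4], and by solvability of all feasible copositive plus complementarity problems [5]. Pataki [13] and Liu and Pataki [9] give criteria for the closedness of one given linear image.

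These results do not decide which cones have all their *complex*-linear images closed, and we know of no earlier treatment of the question. Theorem 2 shows that the real answer is false in complex space. Theorems 3 and 4 give its replacement for semialgebraic cones, and Theorem 5 shows that Theorem 3 does not extend to arbitrary cones.

## Notation and statement of problem

Write $\langle w,z\rangle=\operatorname{Re}w^Hz$. All cones are convex and contain $0$, and all dimensions are real. A cone is *proper* if it is closed, contains no real line, and has interior. For a closed cone $S\subset C^p$ put

$$S^*=\{w:\langle w,z\rangle\ge0\ \text{ for all } z\in S\},\qquad z^\perp=\{w:w^Hz=0\},$$

and, for $w\in S^*$,

$$F(w)=\{z\in S:\langle w,z\rangle=0\}.$$

We call $w$ a *normal* at the points of $F(w)$. Note that $(S+Cz)^*=S^*\cap z^\perp$. If $S$ has interior, put

$$B(S)=\{z\in S: Cz\cap\operatorname{int}S=\emptyset\}=\{z\in S:S^*\cap z^\perp\ne\{0\}\}.$$

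PROBLEM (CCP). Given $M\in C^{p\times p}$ and $q\in C^p$, find $z$ with

$$z\in S,\qquad Mz+q\in S^*,\qquad \langle z,Mz+q\rangle=0 .$$

We call a closed cone $S$ a *Farkas cone* if $AS$ is closed for every complex matrix $A$ with $p$ columns. Equivalently, $S+L$ is closed for every complex subspace $L$. Our problem is to determine the Farkas cones.

Three facts about cones in real space will be used.

(I) If $K$ is a closed cone, $L$ a subspace, and $K\cap L$ a subspace, then $K+L$ is closed ([14], Theorem 9.1).

(II) A closed cone with interior is polyhedral if finitely many hyperplanes through $0$ cover its boundary. Indeed, it is then the closure of a union of cells of the arrangement of these hyperplanes.

(III) A cone $K$ all of whose real-linear images in $R^2$ are closed is polyhedral.

For closed $K$, (III) is Mirkil's theorem [11]. In general, $\overline K$ has the same planar images as $K$, and so is polyhedral. Let $W$ be its lineality space. If $W\not\subset K$, take $w$ exposing $W$ in $\overline K$, and $0\ne b\in W$ nonnegative on $K\cap W$. The map $(\langle w,\cdot\rangle,\langle b,\cdot\rangle)$ takes the value $(0,-1)$ on $\overline K$ but not on $K$, a contradiction. If next a face $W+R_+y$ of $\overline K$ has $y\notin K$, take $w$ exposing this face and $b$ orthogonal to $W$ with $\langle b,y\rangle=1$. The value $(0,1)$ gives the same contradiction. Hence $K=\overline K$.

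A subset of $C^p=R^{2p}$ is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. We use the following standard properties [3]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and semialgebraic selections exist. A semialgebraic set splits into finitely many smooth manifolds on which a given semialgebraic map is smooth. The usual formula for dimensions of fibres holds, and $\dim(\overline X\setminus X)<\dim X$ for nonempty $X$. Finally, a closed semialgebraic set that disconnects an open ball in $R^n$ has dimension at least $n-1$.

## Complex alternative theorems

The equivalence of (a) and (b) below is the closedness criterion of [2].

THEOREM 1. *For a closed cone $S\subset C^p$ the following are equivalent:*

(a) *$S$ is a Farkas cone;*

(b) *for all complex $A$ and $b$, the system $Az=b$, $z\in S$ has a solution if, and only if, $-A^Hv\in S^*$, $\operatorname{Re}b^Hv>0$ has none;*

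(c) *Problem (CCP) has a solution whenever $q$ is in the range of $M$, and $\operatorname{Re}z^HMz>0$ unless $Mz=0$;*

(d) *$S+Cz$ is closed for every $z\in S$.*

*In* (c) *it suffices to consider hermitian $M$.*

Proof. The second system in (b) has no solution exactly when $b\in\overline{AS}$. So (a) and (b) are equivalent.

Assume (a), and let $M,q$ be as in (c). Since $M+M^H$ is positive semi-definite, $M$ and $M^H$ have the same kernel. If $A$ is the orthogonal projection onto the range of $M$, then $M=AMA$, and $M$ is positive definite on that range. A positive definite complementarity problem on a closed cone has a solution [8]. Thus some $x\in AS$ satisfies $Mx+q\in(AS)^*$ and $\langle x,Mx+q\rangle=0$. Any $z\in S$ with $Az=x$ solves (CCP).

Assume (c) for hermitian $M$, and let $b\in\overline{AS}$. Let $z$ solve (CCP) with $M=A^HA$ and $q=-A^Hb$. Then $r=Az-b$ lies in $(AS)^*$ and $\langle r,Az\rangle=0$. Hence $|r|^2=-\langle r,b\rangle\le0$, so $b\in AS$. This gives (a).

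Clearly (a) implies (d). Assume (d), let $L$ be a complex subspace, and take $z$ in the relative interior of $S\cap L$. Then

$$(S+Cz)\cap L=(S\cap L)+Cz$$

is a real subspace. By (I), $S+L=(S+Cz)+L$ is closed. ∎

Call a pair of proper polyhedral cones $P\subset Q$ a *frame* if

$$P+Cz=Q+Cz\qquad(0\ne z\in Q),\tag{1}$$

$$P^*+Cw=Q^*+Cw\qquad(0\ne w\in P^*).\tag{2}$$

By polarity, (2) says that $P\cap w^\perp=Q\cap w^\perp$.

For $p\geq2$ write $z=(z_1,z')$, and let $\|z'\|$ be the largest absolute value of the real and imaginary parts of the components of $z'$. Put

$$Q_0=\{z:|\operatorname{Im}z_1|+\|z'\|\le\operatorname{Re}z_1\},\qquad P_0=\{z\in Q_0:2|\operatorname{Im}z_1|\le\operatorname{Re}z_1\}.\tag{3}$$

THEOREM 2. *If $P\subset Q$ is a frame and $S$ is a closed cone with $P\subset S\subset Q$, then $S$ and $S^*$ are Farkas cones. For every $p\ge2$ the pair* (3) *is a frame, and*

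$$S=\{z\in Q_0:|z'|\le 2p\,(2\operatorname{Re}z_1-3|\operatorname{Im}z_1|)\}\tag{4}$$

*is a non-polyhedral Farkas cone whose polar is a Farkas cone.*

Proof. By (1) and (2), $S+Cz$ and $S^*+Cw$ are polyhedral for nonzero $z\in S$ and $w\in S^*$. Theorem 1 gives the first assertion.

Let $0\ne z\in Q_0$. If $\operatorname{Im}z_1\ne0$, then

$$\|\bar z_1z'\|\le(\operatorname{Re}z_1+|\operatorname{Im}z_1|)\|z'\|\le(\operatorname{Re}z_1)^2-(\operatorname{Im}z_1)^2<|z_1|^2 .$$

Thus $\bar z_1z\in\operatorname{int}P_0$, and both sides of (1) are $C^p$. If $\operatorname{Im}z_1=0$, then $P_0$ and $Q_0$ coincide near $z$, so that $P_0+Rz=Q_0+Rz$. This proves (1).

If $0\ne w\in P_0^*$ and $z\in Q_0\cap w^\perp$, then $P_0+Cz\ne C^p$. Hence $\operatorname{Im}z_1=0$ and $z\in P_0$. This proves (2).

On $P_0$ we have $|z'|\le p\operatorname{Re}z_1$, so the cone (4) contains $P_0$. Near $(3+2i,0)\in\operatorname{int}Q_0$ it is defined by the single inequality $|z'|\le2p(2\operatorname{Re}z_1-3\operatorname{Im}z_1)$. It is therefore not polyhedral. ∎

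## Semialgebraic cones

We begin with a semialgebraic form of a dimension estimate of Anderson and Klee [1].

LEMMA 1. *Let $S$ be a closed semialgebraic cone in a real Euclidean space of dimension $n$. The set $\Gamma_j$ of unit vectors $w\in S^*$ with $\dim F(w)\ge n-1-j$ has dimension at most $j$.*

Proof. The map $(x,w)\mapsto x-w$ is injective on pairs with $w\in S^*$, $x\in F(w)$. Indeed, $x-w=x'-w'$ gives $|x-x'|^2=-\langle x,w'\rangle-\langle x',w\rangle\le0$. These pairs thus form a set of dimension at most $n$. If $\Gamma_j$ is nonempty, those with $w$ a positive multiple of a member of $\Gamma_j$ form a set of dimension at least $\dim\Gamma_j+1+(n-1-j)$. ∎

The next lemma recovers the boundary of $S+Cz$ from nearby complex lines along which $S$ projects onto a half-space.

LEMMA 2. *Let $S\subset C^p$ be a semialgebraic Farkas cone with interior. Let $z\in S$, $Cz\not\subset S$, and $K=S+Cz\ne C^p$. Assume that $S$ is proper or that $K$ is not a half-space. Then the following hold for a dense set of points $y$ of $\partial K\cap z^\perp$.*

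(i) *$K$ has a unique unit normal $a$ at $y$, and $a^Hy\ne0$.*

(ii) *There are a nonzero $z_0\in S\cap Cz$ and points*

$$z_n=\lambda_n(z_0+\varepsilon_nx_n)\in B(S),\qquad \lambda_n\to1,\quad 0<\varepsilon_n\to0,\quad x_n\to y,\tag{5}$$

*such that each $S+Cz_n$ is a closed half-space.*

Proof. Put $V=z^\perp$ and $K_0=K\cap V$, so that $K=K_0+Cz$. A dense open part of the boundary of $K_0$ in $V$ is a smooth hypersurface, with unit normal $a(y)$.

Suppose that $a(y)^Hy=0$ on a nonempty open piece $U$ of this hypersurface. Then the vector field $iy$ is tangent to $U$, so small rotations $e^{it}$ preserve $U$ locally. Hence $e^{it}a(y)$ is orthogonal to $U$ at $e^{it}y$. But $a(y)$ is also a normal there, since $\langle a(y),e^{it}y\rangle=0$. This is impossible for small $t\ne0$. So (i) holds on a dense set. We prove (ii) for any $y$ satisfying (i).

Write $a^Hy=i\varphi$. We assume $\varphi>0$; otherwise the sense of all rotations below is reversed. For $0<t<\pi$,

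$$\langle a,e^{it}y\rangle=-\varphi\sin t<0 .$$

If $K$ is not a half-space, then also $-y\notin K$, since otherwise every member of $K^*$ would be a normal at $y$.

As $Cz\not\subset S$, we can choose a nonzero $z_0\in S\cap Cz$ such that

$$\Sigma=\{\lambda:|\lambda|=1,\ \lambda z_0\in S\}\subset\{e^{it}:0\le t\le\theta\},$$

where $\theta\le\pi$, and $\theta<\pi$ if $S$ is proper. Since $K$ is closed, under either hypothesis there is $\delta_0>0$ with

$$e^{it}y\notin K\qquad(0<t\le\theta+\delta_0).\tag{6}$$

Consider the semialgebraic sets

$$\Omega=\{x\in V:C(z_0+x)\cap S\ne\{0\}\},\qquad O=\{x\in V:C(z_0+x)\cap\operatorname{int}S\ne\emptyset\}.$$

The first is closed, the second is open, and $O\subset\Omega$. We make three observations.

First, let $\lambda_n(z_0+\varepsilon_nx_n)\in S$, with $|\lambda_n|=1$, $0<\varepsilon_n\to0$ and $x_n\to x$. Every limit point $\lambda$ of $(\lambda_n)$ satisfies $\lambda\in\Sigma$ and $\lambda x\in K$. By (6), it follows that $\lambda_n\to1$ if $x=y$. It also follows that, for fixed $0<\delta\le\delta_0$, we have $\varepsilon e^{i\delta}y\notin\Omega$ for all small $\varepsilon>0$.

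Secondly, let $x\in V\cap\operatorname{int}K$. Then $x+\mu z_0\in\operatorname{int}S$ for some $\mu\in C$. For small $\varepsilon>0$,

$$(1+\varepsilon\mu)(z_0+\varepsilon x)=z_0+\varepsilon[(1+\varepsilon\mu)x+\mu z_0]\in\operatorname{int}S,$$

so that $\varepsilon x\in O$.

Thirdly, the set

$$E=\{x\in\Omega:\dim(S^*\cap(z_0+x)^\perp)\ge2\}$$

has dimension at most $2p-4$. Otherwise $E$ contains a manifold of dimension $2p-3$ carrying a smooth unimodular function $\lambda$ with $\lambda(x)(z_0+x)\in S$. Fix a point $x_0$ of this manifold, with tangent space $T$, and let $w\in S^*\cap(z_0+x_0)^\perp$. The function $\langle w,\lambda(x)(z_0+x)\rangle$ is nonnegative and vanishes at $x_0$. Differentiation gives $\langle w,\lambda(x_0)v\rangle=0$ for $v\in T$. Thus $w$ is orthogonal to $C(z_0+x_0)+\lambda(x_0)T$, which has dimension $2p-1$. This contradicts $x_0\in E$.

Now let $D_n$ be the open ball in $V$ with centre $y$ and radius $1/n$. By the first two observations, for some $0<\varepsilon_n<1/n$ the ball $\varepsilon_nD_n$ meets both $O$ and the complement of $\Omega$. So $\partial\Omega$ disconnects this ball and meets it in a set of dimension at least $2p-3$. Choose $x_n\in D_n$ with $\varepsilon_nx_n\in\partial\Omega\setminus E$, and choose a unimodular $\lambda_n$ with $z_n=\lambda_n(z_0+\varepsilon_nx_n)\in S$. Then $\lambda_n\to1$.

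Since $\varepsilon_nx_n\notin O$, we have $z_n\in B(S)$. The cone $S^*\cap z_n^\perp$ is therefore nonzero. It has dimension one and contains no line, so it is a ray. As $S+Cz_n$ is closed, it is a half-space. ∎

THEOREM 3. *For a closed semialgebraic cone $S\subset C^p$, conditions* (a)–(d) *are equivalent to each of the following:*

(e) *$AS$ is closed for every $A\in C^{2\times p}$;*

(f) *$S+Cz$ is polyhedral for every $z\in S$ with $Cz\not\subset S$.*

Proof. Clearly (f) implies (d), and (a) implies (e).

*(a) implies (f).* We may assume that $S$ spans $C^p$ over the complex field. Let $W$ be its real span.

Suppose first that $W\ne C^p$. Then $W_0=W\cap iW$ is a proper subspace of $W$. For $x\in S\setminus W_0$ we have $Cx\cap W=Rx$, so $S+Rx=(S+Cx)\cap W$ is closed. Suppose also that $x$ is a relative boundary point with a unique unit normal $w\in W$. Then $S+Rx$ is a half-space of $W$, and so $\dim F(w)=\dim W-1$. By Lemma 1 there are only finitely many such $w$. Points with a unique unit normal are dense in the relative boundary, which is therefore covered by $W_0$ and finitely many hyperplanes. By (II), $S$ itself is polyhedral.

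Now let $S$ have interior, let $z$ be as in (f), and put $K=S+Cz$. We may assume that $K$ is neither $C^p$ nor a half-space. Take $y$, $a$ and the sequence (5) from Lemma 2, and let $w_n$ be the unit normal of the half-space $S+Cz_n$. The bounding hyperplane is $F(w_n)+Cz_n$, and $z_n\in F(w_n)$. Hence $\dim F(w_n)\ge2p-2$; that is, $w_n\in\Gamma_1$. From $w_n^Hz_n=0$ we obtain

$$w_n^Hz_0=-\varepsilon_nw_n^Hx_n.\tag{7}$$

By (7), every limit point $w$ of $(w_n)$ lies in $S^*\cap z^\perp=K^*$. Since $\langle w_n,z_0\rangle\ge0$, (7) also gives $\langle w,y\rangle\le0$. Thus $w$ is a normal to $K$ at $y$, and so $w_n\to a$. But $a^Hy\ne0$, so (7) shows that $w_n^Hz\ne0$ for large $n$. Consequently

$$a\in\overline{\Gamma'}\setminus\Gamma',\qquad\text{where }\ \Gamma'=\{w\in\Gamma_1:w^Hz\ne0\}.\tag{8}$$

The set $\Gamma'$ does not depend on $y$, and has dimension at most one by Lemma 1. So (8) confines $a$ to a finite set. By density, finitely many hyperplanes cover $\partial K$, and $K$ is polyhedral by (II).

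*(e) implies (f).* Let $z\in S$ with $Cz\not\subset S$. Then $S^*\not\subset z^\perp$, so there is $c$ in the relative interior of $S^*$ with $c^Hz\ne0$. Given $u,v\in z^\perp$, put

$$Ax=(u^Hx,\ v^Hx,\ c^Hx).$$

Any $x\in S\cap\ker A$ has $\langle c,x\rangle=0$, and so lies in the lineality space of $S$. By (I), the semialgebraic cone $T=AS\subset C^3$ is closed. Its images in $C^2$ are closed by (e), so $T$ satisfies (d) and is a Farkas cone.

The line $CAz$ is the third coordinate axis. It is not contained in $T$, because the third coordinate has nonnegative real part on $T$. By the implication just proved, $T+CAz$ is polyhedral. Hence so is $\{(u^Hx,v^Hx):x\in S\}$, and so is its image under taking real parts. As $u,v$ are arbitrary, all real-linear planar images of $(S+Cz)\cap z^\perp$ are closed. Now (III) gives (f). ∎

## Cones whose polars are also Farkas cones

Problem (CCP) involves both $S$ and $S^*$. When both are Farkas cones, the polyhedral cones in (f) all come from a single frame.

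THEOREM 4. *Let $S\subset C^p$ be a proper semialgebraic cone. Then $S$ and $S^*$ are both Farkas cones if, and only if, $P\subset S\subset Q$ for some frame $P\subset Q$.*

Proof. Sufficiency is part of Theorem 2. Suppose that $S$ and $S^*$ are Farkas cones. If $p=1$, take $P=Q=S$. Let $p\ge2$.

*Step 1. $B(S^*)$ lies in a polyhedral subcone of $S^*$.*

The set $B(S^*)$ is the union of the cones $S^*\cap z^\perp$ with $0\ne z\in S$. These are polyhedral by Theorem 3. Let $\Delta$ be the semialgebraic set of unit vectors that span an extreme ray of one of them. It suffices to cover $\Delta$ by finitely many points and planar sectors of $S^*$.

If $w\in\Delta$ corresponds to $z$, then $F(w)+Cz$ is a facet of $S+Cz$. Thus

$$\dim(F(w)+Cz)=2p-1,\tag{9}$$

and so $\Delta\subset\Gamma_1$. After finitely many points are removed, $\Delta$ is a finite union of regular smooth arcs $w(s)$ that avoid $\Gamma_0$, along which a corresponding $z(s)$ can be chosen smoothly.

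Fix $s$, and write $w,z$ for the values and $\dot w,\dot z$ for the derivatives at $s$. Put $F=F(w)$, so that $\dim F=2p-2$. For $x\in F$, the function $\langle w(\cdot),x\rangle$ has a minimum at $s$, so $\langle\dot w,x\rangle=0$. Hence the real orthogonal complement of $F$ is the plane $\Pi=Rw+R\dot w$.

By (9), $iz$ is not in the real span of $F$. Since $\langle w,iz\rangle=0$, it follows that $\dot w^Hz\ne0$. Differentiating $w^Hz=0$ gives

$$w^H\dot z\ne0.\tag{10}$$

For $u\in S^*\cap Cw$, the function $\langle u,z(\cdot)\rangle$ has a minimum at $s$, so $\langle u,\dot z\rangle=0$. By (10), $S^*\cap Cw$ is therefore just the ray $R_+w$. The closed cone $w^HS\subset C$ is then the whole right half-plane, and $\operatorname{Im}w^Hx$ takes both signs on $F$. Consequently $S\cap w^\perp$ has dimension $2p-3$ and contains a relative interior point $x_0$ of $F$.

Since $S^*$ is a Farkas cone, $S^*+Cw=(S\cap w^\perp)^*$. The lineality space of this cone has dimension three. It thus contains a vector $u+\lambda w$ with $u\in S^*\setminus Cw$. We have $\langle u,x_0\rangle=0$, so $u$ is orthogonal to $F$; that is, $u\in\Pi$.

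So $S^*\cap\Pi$ is a two-dimensional sector containing $w$. Its unit vectors are orthogonal to $F$, and form an arc of a great circle in $\Gamma_1$. The Zariski closure of $\Gamma_1$ has dimension at most one, so it contains only finitely many great circles. Hence only finitely many planes $\Pi$ occur, and Step 1 follows.

By Step 1, and by the same argument with $S$ and $S^*$ interchanged, there are proper polyhedral cones $P$ and $P'$ with

$$B(S)\subset P\subset S,\qquad B(S^*)\subset P'\subset S^*.$$

*Step 2. $P+Cz=S+Cz$ for $0\ne z\in S$.*

Put $K=S+Cz$, and suppose first that $K\ne C^p$. The points $z_n$ in (5) lie in $P$, so $\lambda_nx_n\in P+Cz$. This cone is closed, so it contains $y$. By density it contains $\partial K$. For $x\in\operatorname{int}P$ we have $K=\partial K+R_+x$, and the claim follows.

If $K=C^p$, we may assume that $z\in\operatorname{int}S$. Suppose that $P+Cz\ne C^p$, and take a nonzero $u\in P^*\cap z^\perp$. With $c\in\operatorname{int}S^*$, put

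$$h(x)=u^Hx/c^Hx\qquad(0\ne x\in S).$$

The range of $h$ is compact. On $\operatorname{int}S$ the function $h$ is holomorphic and nonconstant, hence open. As $h(z)=0$, the least real number in the range is some $h(x)=-r<0$. This number is not interior to the range, so $Cx$ misses $\operatorname{int}S$. Thus $x\in B(S)\subset P$. But $\langle u,x\rangle=-r\langle c,x\rangle<0$, a contradiction.

*Step 3. Construction of the frame.*

Put $Q=(P')^*$, so that $S\subset Q$. For $0\ne z\in S$,

$$(Q+Cz)^*=P'\cap z^\perp=S^*\cap z^\perp .$$

With Step 2, this gives (1) for $0\ne z\in S$. By symmetry, (2) holds for $0\ne w\in S^*$.

Finally, let $0\ne z\in Q$. If $Cz\cap S=\{0\}$, there is a nonzero $w\in S^*\cap z^\perp$. Then $z\in Q\cap w^\perp=P\cap w^\perp\subset S$, a contradiction. So $Cz$ is spanned by a point of $S$, and (1) holds for $z$. The same argument extends (2) to all nonzero $w\in P^*$. ∎

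## Cones that are not semialgebraic

THEOREM 5. *For every $p\ge3$ there are proper cones $S_1,S_2\subset C^p$ with the following properties.*

(i) *$S_1+L$ is closed for every complex subspace $L$, with the exception of exactly one complex line.*

(ii) *$S_2$ is a Farkas cone, but $S_2+Cz$ is not polyhedral for some nonzero $z\in S_2$.*

*In particular, $AS_1$ is closed for every $A$ of rank at most $p-2$, although $S_1$ is not a Farkas cone.*

Proof. Take the frame (3) in $C^{p-1}$, and let $y_0=(1+\frac34i,0)\in\operatorname{int}Q_0$. Order the real hyperplane $H=\{x:\operatorname{Re}x_1=0\}$ lexicographically by its real coordinates, taking $-\operatorname{Im}x_1$ as the first. Enumerate the positive vectors with rational coordinates as $v_1,v_2,\dots$. Choose $t_n>0$ so that

$$y_n=y_0+t_nv_n\in Q_0,\qquad y_n\to y_0 .$$

Let $K$ be the convex cone generated by $P_0$ and the $y_n$, $n\ge1$. Its closure is $\overline K=K+R_+y_0$.

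Every point of $K$ with $\operatorname{Re}x_1=1$ has the form $y_0+v$ with $v$ positive. In particular, $y_0\notin K$. Conversely,

$$y_0+\tau v\in K\quad\text{for each positive } v\in H \text{ and all small }\tau>0.\tag{11}$$

For rational $v$ this follows by convexity, since infinitely many $v_n$ are positive multiples of $v$. A general positive $v$ is a convex combination of rational positive vectors. It follows that $(\overline K+Ry_0)\cap H$ is the lexicographic cone. This is not closed, so $\overline K$ is not polyhedral.

In $C^p=C^{p-1}\times C$ put $e=(0,1)$ and $D=\{\zeta\in C:|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta\}$. Let $S_1$ be the convex cone generated by $P_0\times D$ and the points $(y_n,n)$, $n\geq1$. Let $S_2=S_1+R_+(y_0,0)$. Since $(y_n,n)/n\to e\in P_0\times D$, each of these cones is generated by a compact set on which $\operatorname{Re}(x_1+\zeta)>0$. So both are proper. Moreover,

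$$S_1+Ce=K\times C,\qquad S_2+Ce=\overline K\times C.\tag{12}$$

The first of these cones is not closed. The second is closed but not polyhedral.

Let $z=(y,\zeta)\in S_j$ with $y\ne0$. By (1), $P_0+Cy=Q_0+Cy$, and this cone contains a simplex with $y_0$ in its interior. For large $n$ we can therefore write $y_n=r_n+\mu_ny$, with $r_n\in P_0$ and $(\mu_n)$ bounded. Then, for large $n$,

$$(y_n,n)=(r_n,\ n-\mu_n\zeta)+\mu_nz\in(P_0\times D)+Cz .$$

So $S_j+Cz$ is finitely generated. With (12) and Theorem 1, this proves (ii).

For (i), let $L\ne Ce$ be a complex subspace. If $L\cap S_1=\{0\}$, use (I). If $L\cap S_1$ contains a point $(y,\zeta)$ with $y\ne0$, then $S_1+L$ is polyhedral by the preceding paragraph. Otherwise $L=L'\times C$ with $L'\ne\{0\}$, and $S_1+L=(K+L')\times C$.

If $L'\cap Q_0\ne\{0\}$, then $K+L'=Q_0+L'$ by (1), and this is closed. If $L'\cap Q_0=\{0\}$, then $\overline K+L'$ is closed by (I). As $\dim L'\ge2$, the subspace $L'\cap H$ contains a nonzero vector, and hence a positive one. By (11), $y_0\in K+L'$. Thus $K+L'=\overline K+L'$ is closed. ∎

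## Special cases

If $S$ is polyhedral, Theorem 1 (b) is the complex Farkas lemma of [2], which is the case $T=\{0\}$ of the alternative theorem for $Az-b\in T$, $z\in S$ in ([12], Theorem 2). The restriction on $T$ matters. With $T=iR\times iR$ that system is an arbitrary pair of real equations, so by (III) its alternative holds for all $A,b$ only if $S$ is polyhedral. Similarly, a closed cone $S\subset R^p$ is a Farkas cone only if it is polyhedral.

Images in $C^2$ cannot be replaced by images in $C$ in Theorem 3 (e). Let $\Lambda\subset R^3$ be a closed circular cone and $S=\Lambda+i\Lambda\subset C^3$. For a complex linear functional $f$ we have $f(S)=f(\Lambda)+if(\Lambda)$. The planar cone $f(\Lambda)$ is either polyhedral, or an open half-plane together with $0$. In the first case $f(S)$ is polyhedral, and in the second $f(S)=C$. So all images of $S$ in $C$ are closed. But for $0\ne x\in\partial\Lambda$, the cone

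$$S+Cx=(\Lambda+Rx)+i(\Lambda+Rx)$$

is not closed.

The hypothesis on $S^*$ in Theorem 4 is not redundant. Consider the proper cone

$$S=\{z\in C^2:|z_2|\le\operatorname{Re}z_1,\ |\operatorname{Im}z_1|\le\operatorname{Re}z_1\}.$$

If $z\in S$ and $\operatorname{Im}z_1\ne0$, then $\bar z_1z\in\operatorname{int}S$. So $B(S)$ consists of the rays through the points $z=(1,u)$, $|u|=1$. For $w=(1,-u)$, the functional $x\mapsto w^Hx$ has kernel $Cz$ and maps $S$ onto the closed right half-plane. Hence $S$ is a Farkas cone.

On the other hand, $S\cap w^\perp=R_+z$, so the closure of $S^*+Cw$ is a half-space. Since $R_+w$ is the whole normal cone at $z$, the set $S^*+Cw$ meets the three-dimensional boundary of this half-space only in $Cw$. Thus $S^*$ is not a Farkas cone.
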